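# First Order BSPDEs with a uniformly convex control cost: quasi-polynomial simulation for non-convex problems with unspecified dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulations are needed to compute the value function associated with a first order backward stochastic partial differential equation (BSPDE). The random coefficients have arbitrary unknown dynamics and are accessible only through conditional simulation. The state is $n$-dimensional. The control is unconstrained, enters the dynamics additively, and has a smooth uniformly convex cost. The coefficients satisfy boundedness and smoothness conditions in the state, and the terminal cost is Lipschitz and, unless all state coordinates are controlled, semiconcave. No convexity in the state is assumed. We prove that $\exp(O(n\log^4(n/\varepsilon)))$ simulated paths suffice for accuracy $\varepsilon$, and that $\exp(c(n/\log n)^{1/3})$ paths can be necessary for $\varepsilon=1/n$. For a directly controlled state with a state-independent running cost and a convex terminal cost, polynomially many paths suffice, independently of $n$. The results cover multi-commodity swing options with bounded payoffs and quadratic penalties on the exercise rates. Only simulations are counted, not arithmetic operations.

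## 1. Introduction

Bender and Dokuchaev (2016, 2017) described swing option prices by First Order BSPDEs, and Dokuchaev (2016) derived such equations for several commodities. These equations require no evolution law for the underlying process. Dokuchaev (2016, Section 4) proposed to solve them using conditional distributions alone, and his Section 6 asked for extensions to other dynamics and payoffs. The present paper asks whether this can be done with a reasonable number of simulations.

The obstacle is nesting. Backward induction with $N$ time steps nests $N$ conditional expectations, and the usual sampling bounds are exponential in $N$; see Kearns, Mansour and Ng (2002) and Shapiro and Nemirovski (2005). The multilevel estimators of Şen, Hu and Kuhn (2026) improve the rate for a fixed number of stages. In continuous time, however, $N$ is a power of $1/\varepsilon$, so all these bounds are exponential in a power of $1/\varepsilon$.

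Methods that avoid nesting to the full horizon under arbitrary dependence were given by Chen and Goldberg (2018) for optimal stopping, by Cetin, Chen and Goldberg (2025) for packing problems, and by Zhang and Jaillet (2025) for convex programs. They rely on the stopping or convex structure, and their general bounds are still exponential in a power of $1/\varepsilon$.

We show that a uniformly convex control cost changes the picture, even when the problem is not convex and the value function has shocks. Under the assumptions of Section 2, a nesting depth of $n$ times a fixed power of $\log(n/\varepsilon)$ is enough. The assumptions include the quadratic penalty case of Dokuchaev (2016) with bounded payoffs. They exclude his other case, with hard bounds on the exercise rates.

The method adds an artificial viscosity $\nu$ and lowers it gradually. It rests on two estimates, both uniform over all filtrations:

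1. One step of policy iteration turns an error $e$ into an error $O(e^2/\nu)$.
2. A policy that is optimal for $\nu$ loses only $O(n\log(n/\varepsilon))\,(\nu-\nu')$ at a nearby smaller viscosity $\nu'$.

Both have antecedents. The first expresses the relation between policy iteration and Newton's method (Puterman and Brumelle, 1979), and its proof resembles the small-data estimates for quadratic BSDEs (Tevzadze, 2008). The second combines semiconcavity with an entropy bound. This idea comes from the recent $\nu\log\nu$ vanishing viscosity estimates for deterministic Hamilton–Jacobi equations; see Chaintron and Daudin (2025) and Cirant and Goffi (2025). Nested policy iteration for option pricing appears in Kolodko and Schoenmakers (2006).

## 2. Problem setting

Let $\{\mathcal F_t\}_{t\in[0,1]}$ be the filtration generated by a right continuous process with left limits, with values in a Polish space and a non-random initial value. Nothing else is assumed about its law.

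### Optimal control problem

For progressively measurable, square integrable controls $u(t)\in\mathbb R^d$, consider

$$
\frac{dy}{dt}=b(t,y)+B(t)u(t),\qquad y(0)=0\in\mathbb R^n,
$$

$$
v=\inf_u \mathbf E\Big[\int_0^1L(t,y(t),u(t))\,dt+g(y(1))\Big]. \tag{2.1}
$$

Here $b,B,L$ are random and progressively measurable, and $g$ is $\mathcal F_1$-measurable. The corresponding First Order BSPDE is

$$
V(t,y)=\mathbf E\Big\{g(y)+\int_t^1H(s,y,D_yV(s,y))\,ds\,\Big|\,\mathcal F_t\Big\},\tag{2.2}
$$

where $H(s,y,p)=\min_u[L(s,y,u)+p\cdot(b(s,y)+B(s)u)]$. We work with the value function directly and need no solution theory for (2.2). For a related theory, see Cardaliaguet and Souganidis (2020).

Let $R,\Lambda\ge1$. Norms are Euclidean or operator norms. We assume the following.

- **(A1)** $L$ and $b$ are $C^2$ in $(y,u)$. The quantities $|L(t,y,0)|$, $|L_u(t,y,0)|$, $|L_y|$, $|b|$, $|g|$ and $\operatorname{Lip}g$ are at most $R$.
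- **(A2)** $L_{uu}\succeq\Lambda^{-1}I$. The quantities $|D^2_{y,u}L|$, $|B|$, $|b_y|$ and $R|b_{yy}|$ are at most $\Lambda$.
- **(A3)** Either (a) $g$ is $\Lambda$-semiconcave, or (b) $d=n$ and $B\equiv I$.

A function $f$ is $\kappa$-semiconcave if $f(y)-\kappa|y|^2/2$ is concave. Throughout, $C$ and $c$ denote positive constants depending only on $\Lambda$.

### The simulator

A *call* takes a time $t$ and a previously generated history up to $t$ (the empty history if $t=0$). It returns an independent sample from the conditional law of the whole path, including the realized coefficient fields. An algorithm knows $n,d,R,\Lambda$ and has no other access to the law.

An algorithm *computes $v$ to accuracy $\varepsilon\in(0,1/3)$* if its output is within $\varepsilon$ of $v$ with probability at least $1-\varepsilon$. We count only calls.

### Applications in finance

The quadratic case of Dokuchaev (2016) is

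$$
J=\sup\Big\{\mathbf E\int_0^1\big(X(t)^\top u(t)-u(t)^\top Gu(t)\big)dt:\ \int_0^1u(t)\,dt\in\Gamma\ \text{a.s.}\Big\},\tag{2.3}
$$

where $\Gamma$ is a translated convex cone. We allow any closed set $\Gamma$, which covers delivery in whole lots and minimum order sizes.

Case (A3)(a) covers the dynamics $\dot y=u$, $\dot z=X(t)u$ from Section 6 of that paper, with bounded $X$, a quadratic penalty on $u$, and a payoff that is bounded together with its first two derivatives. An observed additive disturbance $Z(t)$ in the state can be included by passing to $y-Z$, since the coefficients may be random.

## 3. The main results

Put $M=16nR/\varepsilon$ and $\ell=\log M$.

**Theorem 3.1.** *Under (A1)–(A3), there is an algorithm that computes $v$ to accuracy $\varepsilon$ with at most*

$$
\exp\big(Cn\,\ell^3\log\ell\big)
$$

*calls, whatever the law of the coefficients.*

An exponential dependence on a power of $n$ cannot be avoided.

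**Theorem 3.2.** *Let $n$ be large, $b=0$, $B=I$ and $L=|u|^2/2$. Suppose an algorithm computes $v$ to accuracy $1/n$ for every filtration and every random $g$ with $|g|\le1$ and $\operatorname{Lip}g\le1$. Then it needs at least $\exp(c(n/\log n)^{1/3})$ calls in the worst case.*

That lower bound is caused by non-convexity.

**Theorem 3.3.** *Let $b=0$ and $B=I$, let $L$ be independent of $y$, and let $g$ be convex. Assume (A1)–(A2), with $|g|\le R$ replaced by $|g(0)|\le R$. Then $v$ can be computed to accuracy $\varepsilon$ with $(R/\varepsilon)^C$ calls, independently of $n$.*

**Corollary 3.1.** *In (2.3), let $|X(t)|\le R$ and $\Lambda^{-1}I\preceq2G\preceq\Lambda I$. Let $\Gamma$ be a known closed set with $\operatorname{dist}(0,\Gamma)\le R$. Then $J$ can be computed to accuracy $\varepsilon$ with $\exp(Cn\ell^3\log\ell)$ calls. If $\Gamma$ is convex, $(R/\varepsilon)^C$ calls suffice.*

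## 4. On numerical implementation

This section describes the algorithm of Theorem 3.1. Choose $\nu_*$ and $h=1/N$, both at least $M^{-C}$, such that

$$
\nu_*\le \frac{c\varepsilon^2}{nR^2},\qquad h\le\frac{c\nu_*}{nR^2}.\tag{4.1}
$$

### Time discretization

Let $t_k=kh$ and $\mathbf E_k=\mathbf E\{\cdot\mid\mathcal F_{t_{k+1}}\}$. At step $k$, the discrete controller sees the coefficients up to time $t_{k+1}$. It chooses $u\in L_2([t_k,t_{k+1}];\mathbb R^d)$, and we use the norm $\|u\|^2=h^{-1}\int|u|^2$.

Let $L_k(y,u)$, $b_k(y)$, $B_ku$ and $H_k(y,p)$ be the averages over this interval of $L(s,y,u(s))$, $b(s,y)$, $B(s)u(s)$ and $H(s,y,p)$. Set

$$
z_k(y,u)=y+hb_k(y)+hB_ku,\qquad A_k=B_kB_k^*=h^{-1}\!\int_{t_k}^{t_{k+1}}\!BB^\top ds,
$$

$$
V^0_N=g,\qquad V^0_k(y)=\min_u\big\{hL_k(y,u)+(\mathbf E_kV^0_{k+1})(z_k(y,u))\big\}.\tag{4.2}
$$

Section 5.1 shows that we may take the state space to be a torus with period $CR$. It also shows that we may replace the probability space by a sampled tree in which each non-terminal node has $M^C$ equally likely children. Only a small part of this tree will be generated.

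### Artificial viscosity

For $\nu\ge\nu_*$, add to the state after step $k$ an independent centred Gaussian vector with covariance

$$
\Sigma_k^\nu=h(\nu A_k+\nu_*I).
$$

Let $P_k^\nu$ be convolution with its law. The optimal costs on the tree satisfy $V_N^\nu=g$ and $V^\nu_k(y)=\min_uQ^\nu_k(y,u)$, where

$$
U^\nu_k=P_k^\nu\mathbf E_kV^\nu_{k+1},\qquad Q^\nu_k(y,u)=hL_k(y,u)+U_k^\nu(z_k(y,u)).
$$

A *policy* $\pi$ assigns a bounded Borel feedback $y\mapsto\pi_k(y)$ to every node. Denote its cost by $V_k^{\pi,\nu}$, and define its error by

$$
e_\nu(\pi)=\sup\big(V_k^{\pi,\nu}(y)-V_k^\nu(y)\big),
$$

where the supremum is over all nodes and states.

### Rounds

A *round* at viscosity $\nu$ replaces $\pi$ by a new policy $\pi'$. At each node of step $k$, it does the following.

1. Draw $m=M^C$ independent paths of the tree through that node.
2. On each path, compute the cost of $\pi$ from step $k+1$ onwards, as a function of the state, by integrating out the artificial noise. Average these $m$ functions and apply $P_k^\nu$. Call the result $\widehat U_k$.
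3. Let $\pi'_k(y)$ be a Borel selection of minimizers of $hL_k(y,u)+\widehat U_k(z_k(y,u))$.

Start with $\pi=0$ and $\nu=CR^2$. Perform $C\log\ell$ rounds, replace $\nu$ by

$$
\nu'=\max\{\nu_*,\,(1-c/(n\ell))\nu\},\tag{4.3}
$$

and repeat. After the rounds at $\nu_*$, estimate the cost of the last policy by ordinary Monte Carlo. Nodes, samples and feedbacks are generated only when requested, and are then stored.

## 5. The proofs

It suffices throughout to obtain an error and a failure probability of at most $C\varepsilon$.

### 5.1 Some preliminary results

**Lemma 5.1.** *For $\nu=0$ and for $\nu\ge\nu_*$, the functions $V^\nu_k$ are bounded by $CR^2$ and are $CR$-Lipschitz. Optimal controls satisfy $\|u\|+\|D_uL_k\|\le CR$. For $k<N$, the function $V_k^\nu$ is $\kappa_k$-semiconcave, where $\kappa_k=C/(1-t_k)$.*

*Proof.* The bound on $V^\nu_k$ follows from $L\ge-CR^2$ and the choice $u=0$. Conditional expectation and convolution preserve Lipschitz and semiconcavity constants. Keeping the control fixed gives

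$$
\operatorname{Lip}V^\nu_k\le hR+(1+\Lambda h)\operatorname{Lip}V^\nu_{k+1}.
$$

Optimality then gives $\|D_uL_k\|\le CR$, and uniform convexity gives $\|u\|\le CR$.

Let $u$ be optimal at $y$. In case (A3)(a), use the same control at $y\pm\eta$. Taking second differences, and using $R|b_{yy}|\le\Lambda$, shows that the semiconcavity constants satisfy $\kappa_k\le(1+\Lambda h)^2\kappa_{k+1}+Ch$. So they are bounded by $C$.

In case (A3)(b), use at $y\pm\eta$ the controls

$$
u\mp\frac{\eta}{1-t_k}-\big(b_k(y\pm\eta)-b_k(y)\big).
$$

They move $z_k$ by exactly $\pm\eta(1-t_{k+1})/(1-t_k)$. The second difference of the running cost is at most $Ch|\eta|^2/(1-t_k)^2$. Hence

$$
(1-t_k)^2\kappa_k\le(1-t_{k+1})^2\kappa_{k+1}+Ch,
$$

where the first term on the right is absent for $k=N-1$. Summing gives the claim. $\square$

**Lemma 5.2.** *On the original probability space, $|v-\mathbf EV_0^0(0)|\le CR^2\sqrt h$.*

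*Proof.* By Gronwall's inequality, the continuous and discrete costs of the same control differ by at most $CRh(R+\int|u|)$. Near-optimal continuous controls satisfy $\mathbf E\int|u|^2\le CR^2$, and they are admissible in (4.2). Thus $\mathbf EV^0_0(0)\le v+CR^2h$.

For the reverse inequality, we may assume that $g\in C^1$, by uniform approximation. Let $u$ be optimal in (4.2), with states $y_k$. Let $\lambda_k$ be the pathwise gradient in $y_k$ of the cost from step $k$ onwards, with the controls held fixed. Then $|\lambda_k|\le CR$ and $|\lambda_{k+1}-\lambda_k|\le CRh$.

Put $p_k=\mathbf E_k\lambda_{k+1}$ and $p_{-1}=0$. The first order condition for $u$ is

$$
u(s)=\widehat u(s,y_k,p_k)\ \text{ on }[t_k,t_{k+1}],\qquad \widehat u(s,y,p)=\arg\min_w\,[L(s,y,w)+p\cdot B(s)w].
$$

For $k\ge0$, the process $p_k$ is bounded by $CR$ and has conditional drift at most $CRh$ per step. Expanding $|p_k|^2$ gives $\sum_k\mathbf E|p_k-p_{k-1}|^2\le CR^2$.

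Both $y_k$ and $p_{k-1}$ are $\mathcal F_{t_k}$-measurable. So $u'(s)=\widehat u(s,y_k,p_{k-1})$ is admissible in (2.1). Since $\widehat u$ is $C$-Lipschitz in $p$, we have $\mathbf E\int|u-u'|^2\le CR^2h$. Both controls are bounded by $CR$, so their expected costs differ by at most $CR^2\sqrt h$. $\square$

We now justify the reductions made in Section 4.

*The torus.* Let $\chi$ be a smooth function with period $CR_1$ such that $\chi(s)=s$ for $|s|\le R_1$, $|\chi'|\le1$ and $|\chi''|\le C/R_1$. Apply $\chi$ to each coordinate of $y$ in $L$, $b$ and $g$. For $R_1\ge R$, this preserves (A1)–(A3), with a larger $\Lambda$ that does not depend on $R_1$.

By Lemma 5.1, optimal trajectories of (4.2) from the origin stay in a ball of radius $CR$, for both the original and the modified data. Taking $R_1$ to be this radius leaves $V^0_0(0)$ unchanged.

*The tree.* Give each node $m_0$ children, sampled independently from the conditional law of the next step. Apply Hoeffding's inequality to the true functions $V_k^0$ on a net of $M^{Cn}$ states, and take a union bound over the at most $(m_0+1)^N$ nodes. For a suitable $m_0=M^C$, with probability at least $1-\varepsilon$, every empirical one-step average is uniformly within $\varepsilon/N$ of its expectation.

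The operation in (4.2) is non-expansive in the supremum norm, so the tree value is within $\varepsilon$ of the true value. Fix such a tree.

*The noise.* At viscosity $\nu_*$, the accumulated noise is a martingale whose maximal norm has expectation at most $C\sqrt{n\nu_*}$. By Gronwall's inequality, it changes the expected cost of any fixed control process by at most $CR\sqrt{n\nu_*}$. Independent randomization does not lower the value of (4.2). Hence

$$
|V_0^{\nu_*}-V_0^0|\le CR\sqrt{n\nu_*}\le\varepsilon.\tag{5.1}
$$

The noise also makes each one-step problem strongly convex. For a control $w$, we have $|(\Sigma^\nu_k)^{-1/2}B_kw|\le\|w\|/\sqrt{h\nu}$. Gaussian integration by parts and Lemma 5.1 therefore give

$$
\big|D^2U_k^\nu[B_kw,B_kw]\big|\le CR\|w\|^2/\sqrt{h\nu}.\tag{5.2}
$$

By (4.1), $Q^\nu_k(y,\cdot)$ is strongly convex with modulus $h/(2\Lambda)$. Denote the unique optimal policy by $\pi^\nu$.

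### 5.2 Policy improvement

**Lemma 5.3.** *Suppose that $e_\nu(\pi)\le e$. Suppose also that, at every node, $\widehat U_k$ and its gradient are uniformly within $\tau$ of $P_k^\nu\mathbf E_kV^{\pi,\nu}_{k+1}$ and its gradient. Then*

$$
e_\nu(\pi')\le\frac{2\Lambda}{\nu}\big(e^2+4Ne\tau\big)+C\tau^2.
$$

*Proof.* We omit the superscript $\nu$. Let $W_k=V_k^\pi-V_k\in[0,e]$ and $\overline W_k=P_k\mathbf E_kW_{k+1}$. Run $\pi'$ from any node and state. Write $y_k$ for its states, and put

$$
z_k=z_k(y_k,\pi'_k(y_k)),\qquad r_k=Q_k(y_k,\pi'_k(y_k))-V_k(y_k)\ge0.
$$

The excess cost of $\pi'$ is $\mathbf E\sum r_k$.

By the first order condition for $\pi'$, the gradient of $Q_k(y_k,\cdot)$ at $\pi'_k(y_k)$ is $hB_k^*(DU_k-D\widehat U_k)(z_k)$. Strong convexity gives

$$
r_k\le2\Lambda h\,|A_k^{1/2}D\overline W_k(z_k)|^2+Ch\tau^2.\tag{5.3}
$$

For a standard Gaussian vector $\xi$, Bessel's inequality gives $\operatorname{Var}f(\xi)\ge|\mathbf E\,\xi f(\xi)|^2$. Let $\sigma_k^2$ be the variance of $W_{k+1}(y_{k+1})$ given the information at step $k$. Averaging over the children can only reduce this variance, so

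$$
\sigma_k^2\ge|\Sigma_k^{1/2}D\overline W_k(z_k)|^2\ge h\nu\,|A_k^{1/2}D\overline W_k(z_k)|^2.\tag{5.4}
$$

The control $\pi'_k(y)$ minimizes $Q_k(y,u)+\overline W_k(z_k(y,u))$ up to $2\tau$. At $u=\pi_k(y)$, this expression equals $V_k^\pi(y)$. Hence $\overline W_k(z_k)\le W_k(y_k)+2\tau$.

Consequently, the conditional expectation of $(e-W_{k+1}(y_{k+1}))^2$ is at least

$$
\sigma_k^2+(e-W_k(y_k))^2-4e\tau.
$$

Summing gives $\mathbf E\sum\sigma_k^2\le e^2+4Ne\tau$. Together with (5.3) and (5.4), this proves the lemma. $\square$

### 5.3 Change of viscosity

Removing noise is costly where the value function is very concave. At such places the optimal flow expands volume, and entropy limits the total expansion.

**Lemma 5.4.** *If $\max\{\nu_*,(1-\frac1{2n})\nu\}\le\nu'\le\nu$, then*

$$
e_{\nu'}(\pi^\nu)\le Cn\ell\,(\nu-\nu').
$$

*Proof.* Put $\Delta_k=(P_k^{\nu'}-P_k^\nu)\mathbf E_kV^\nu_{k+1}$. Run any policy $\pi$ at viscosity $\nu'$ from a state $y$ at a node of step $j$. Telescoping $V^\nu$ along the trajectory gives

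$$
V_j^{\pi,\nu'}(y)-V_j^\nu(y)\ge\mathbf E\sum_{k\ge j}\Delta_k(z_k),\tag{5.5}
$$

with equality for $\pi=\pi^\nu$.

*Step 1: bounds on $\Delta_k$.* Coupling the two Gaussian laws and using (4.1), we obtain

$$
|\Delta_k|\le CR\sqrt{nh}\,(\sqrt\nu-\sqrt{\nu'})\le\nu-\nu'.
$$

We use this bound for $k=j$ and $k=N-1$.

For $j<k<N-1$, Lemma 5.1 shows that $\mu_k=\kappa_{k+1}I-D^2\mathbf E_kV^\nu_{k+1}$ is a positive semidefinite matrix-valued measure. By the heat equation,

$$
\Delta_k=\frac h2\int_{\nu'}^\nu\big[P_k^s\operatorname{tr}(A_k\mu_k)-\kappa_{k+1}\operatorname{tr}A_k\big]ds.
$$

For $s\in[\nu',\nu]$, the kernel of $P_k^s$ is at most $(\nu/s)^{n/2}\le2$ times that of $P^\nu_k$. Put

$$
F_k=P_k^\nu\mu_k=\kappa_{k+1}I-D^2U^\nu_k\succeq0.
$$

Then

$$
-Cnh\kappa_{k+1}\le\frac{\Delta_k}{\nu-\nu'}\le h\operatorname{tr}(A_kF_k).\tag{5.6}
$$

Since $h\sum_{k<N}\kappa_k\le C\ell$, the lower bound and (5.5) give

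$$
V_j^{\nu'}\ge V_j^\nu-Cn\ell(\nu-\nu').\tag{5.7}
$$

*Step 2: volume expansion.* Let $z=\Phi_k(y)=z_k(y,\pi^\nu_k(y))$. The first order condition gives

$$
z=y+hD_pH_k(y,DU^\nu_k(z)).\tag{5.8}
$$

By (A2), we have $|D^2_{py}H_k|\le C$, and the matrix $S=-D^2_{pp}H_k$ satisfies $\Lambda^{-1}A_k\preceq S\preceq\Lambda A_k$.

Since $Ch<1$, equation (5.8) determines $y$ from $z$. So $\Phi_k$ is injective on the torus. By (5.2) and (4.1), the eigenvalues of $hSD^2U_k^\nu$ are real and lie in $[-1/2,1/2]$. Hence $\Phi_k$ is $C^1$, and

$$
D\Phi_k=(I+hSD^2U_k^\nu)^{-1}(I+hD^2_{py}H_k).
$$

Applying $\log(1+x)\le x$ to these eigenvalues, we find

$$
\log\det D\Phi_k(y)\ge-h\operatorname{tr}(SD^2U^\nu_k)-Cnh\ge\frac h\Lambda\operatorname{tr}(A_kF_k(z))-Cnh\kappa_{k+1}.\tag{5.9}
$$

*Step 3: entropy.* Run $\pi^\nu$ at viscosity $\nu'$, and condition on the entire path in the tree. The maps $\Phi_k$ are then deterministic, and the Gaussian increments remain independent.

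Let $\mathcal E_k$ be the conditional differential entropy of $y_k$ on the torus. Applying $\Phi_k$ changes the entropy by $\mathbf E\log\det D\Phi_k(y_k)$. Adding independent noise does not decrease it. Therefore

$$
\mathcal E_{k+1}\ge\mathcal E_k+\mathbf E\log\det D\Phi_k(y_k),\qquad k>j.
$$

The density of $y_{j+1}$ is at most $M^{Cn}$, so $\mathcal E_{j+1}\ge-Cn\ell$. The volume of the torus is at most $M^{Cn}$, so $\mathcal E_k\le Cn\ell$ for all $k$. Sum (5.9) and average over the path in the tree to obtain

$$
\mathbf E\sum_{j<k<N-1}h\operatorname{tr}(A_kF_k(z_k))\le Cn\ell.
$$

By (5.5) and (5.6), $V_j^{\pi^\nu,\nu'}\le V_j^\nu+Cn\ell(\nu-\nu')$. Subtracting (5.7) completes the proof. $\square$

### 5.4 Proof of Theorem 3.1

Let $\tau=M^{-C}$, with $C$ large. Assume first that every round meets the accuracy requirement of Lemma 5.3. We show by induction that each viscosity level starts with

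$$
e_\nu(\pi)\le\nu/(8\Lambda).\tag{5.10}
$$

Initially this holds because $e_\nu(0)\le CR^2$ for all $\nu$.

Under (5.10), Lemma 5.3 gives the recursion $e'\le2\Lambda e^2/\nu+\sqrt\tau$. After $C\log\ell$ rounds, $e\le2\sqrt\tau$. In the next round, $|\widehat U_k-U^\nu_k|\le3\sqrt\tau$. By strong convexity, the resulting policy satisfies

$$
\|\pi_k(y)-\pi^\nu_k(y)\|^2\le C\sqrt\tau/h\tag{5.11}
$$

at every node and state.

Throughout, $|D\widehat U_k|\le CR+e/\sqrt{h\nu_*}+1$. So all controls and pathwise costs are bounded by a power of $M$ that does not depend on $\tau$.

Now run $\pi$ and $\pi^\nu$ at viscosity $\nu'$ from the same node and state. Their transitions are Gaussian with the same covariance, and the means differ by $hB_k(\pi_k-\pi_k^\nu)$. By (5.11), the relative entropy of the two trajectory laws is at most $C\sqrt\tau/(h\nu_*)$. By Pinsker's inequality and (5.11), their costs differ by at most $\nu_*/(16\Lambda)$, once $\tau$ is a sufficiently small power of $1/M$.

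Lemma 5.4 and (4.3), with $c$ small, give $e_{\nu'}(\pi^\nu)\le\nu'/(16\Lambda)$. This proves (5.10) at $\nu'$. The last policy has error at most $\varepsilon$ at viscosity $\nu_*$. By Section 5.1, its cost is within $C\varepsilon$ of $v$.

There are $O(n\ell^2)$ viscosity levels, hence $q=O(n\ell^2\log\ell)$ rounds.

It remains to check the sampling accuracy. Given the earlier rounds, $\widehat U_k$ is an average of $m$ independent functions with mean $P_k^\nu\mathbf E_kV^{\pi,\nu}_{k+1}$. These functions and their first two derivatives are bounded by $M^C$. Apply Hoeffding's inequality to their values and partial derivatives on a net of $M^{Cn}$ states. The logarithm of the number of nodes is at most $M^C$. So, for a suitable $m=M^C$, all rounds are accurate at all nodes with probability at least $1-\varepsilon$.

Finally, one feedback in a given round requires at most $mN$ feedbacks from the previous round. Evaluation on request therefore visits at most

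$$
(2mN)^{q+1}\le\exp(Cn\ell^3\log\ell)
$$

nodes, and each node costs one call. Its output has the same law as if the whole tree and all samples had been generated in advance. $\square$

### 5.5 Proof of Theorem 3.2

Let $D$ be an integer, and put $K=4D$, $t_j=j/(D+1)$ and $\delta=1/(4(D+1))$. Let $q$ be the least power of two with $q\ge8D\log(K+1)/\delta$. Choose $D$ maximal subject to $Dq\le n$. Then $D\ge c(n/\log n)^{1/3}$.

*A hidden reward.* Consider pairs of sequences of a common length $j\le D$. The first consists of labels $a_1,\dots,a_j\in\{1,\dots,m\}$, and the second of choices $i_1,\dots,i_j\in\{1,\dots,K\}$. Starting from the empty pair, assign each pair a type, 0 or 1, as follows.

- For a pair of type 1, draw one uniform $\zeta\in\{1,\dots,K\}$. Its extension by $(a,i)$ has type 1 exactly when $i=\zeta$.
- For a pair of type 0, draw a uniform $\zeta(a)$ for each label $a$. Its extension by $(a,i)$ has type 1 exactly when $i=\zeta(a)$.

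All draws are independent and are made once, when the instance is constructed. Let $r(\mathbf a,\mathbf i)$ be the type of a pair of length $D$. Choose $m$ so large that, with probability at least $0.9$, every value of every function $\zeta(\cdot)$ has frequency at most $2/K$. This is possible by Hoeffding's inequality and a union bound.

We claim that, for any fixed set of fewer than $2^D$ label sequences, the joint law of the tables $r(\mathbf a,\cdot)$ does not depend on the initial type. For $D=0$ this is trivial.

For the induction step, group the sequences by their first label. At most one group has $2^{D-1}$ or more members. Given the types at length one, the tables belonging to different pairs $(a_1,i_1)$ are independent. By induction, the law of the tables in each small group does not depend on those types. In the large group, if there is one, the choice $i_1$ of type 1 is uniform under either initial type. This proves the claim.

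*The control problem.* Split the first $Dq$ coordinates into $D$ blocks of size $q$. At time $t_j$, reveal an independent uniform sign vector in $\{\pm1\}^q$. Multiply it coordinatewise by $K$ fixed rows of a normalized Hadamard matrix. This gives orthonormal vectors $\theta_{j,1},\dots,\theta_{j,K}$ in block $j$. At time $t_{j+1}$, reveal an independent uniform label $a_j$. Put

$$
Y(\mathbf i)=\sum_j(1-t_j)\theta_{j,i_j},\qquad
g(y)=\min\Big\{D,\ \min_{\mathbf i}\big[\sqrt D\,|y-Y(\mathbf i)|-\delta r(\mathbf a,\mathbf i)\big]\Big\}.
$$

Let $v_0=\frac12\sum_j(1-t_j)$.

If the initial type is 1, the controller knows at time $t_j$ which choice $i_j$ preserves type 1. It can move block $j$ with velocity $\theta_{j,i_j}$ from then on. Hence $v\le v_0-\delta$.

Now take any control. Let $x_j$ be block $j$ of $y(t_j)$, and put $\beta_j=\max(0,\max_ix_j\cdot\theta_{j,i})$. Let $\theta_{j,\hat\imath_j}$ be the vector nearest to the average velocity of block $j$ on $[t_j,t_{j+1})$. For any $\mathbf i$, completing the square gives

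$$
\frac12\int_0^1|u|^2+\sqrt D\,|y(1)-Y(\mathbf i)|\ge v_0+\sum_j\Big(\frac{|x_j|^2}2-\beta_j+\frac12\int_{t_j}^1|u_j-\theta_{j,i_j}|^2\Big),
$$

where $u_j$ is block $j$ of $u$. If $i_j\ne\hat\imath_j$, the last term for that $j$ is at least $\delta$. So the total cost is at least

$$
v_0+\sum_j\big(|x_j|^2/2-\beta_j\big)-\delta r(\mathbf a,\hat{\mathbf i}).
$$

This bound also holds when $g(y(1))=D$.

The signs revealed at $t_j$ are independent of $x_j$. The sub-Gaussian maximal inequality gives

$$
\mathbf E\{\beta_j\mid x_j\}\le|x_j|\sqrt{2\log(K+1)/q}.
$$

So the sum has expectation at least $-D\log(K+1)/q\ge-\delta/8$.

The choice $\hat\imath_j$ is made before $a_j$ is revealed. If the initial type is 0 and the frequency bounds hold, then $\mathbf Er(\mathbf a,\hat{\mathbf i})\le2D/K=1/2$. In that case, $v\ge v_0-5\delta/8$.

Replace $g$ by $D^{-1}g(\sqrt D\,y)$. This function is bounded by one and is 1-Lipschitz, and the value is divided by $D$. The gap between the two cases becomes $3\delta/(8D)>2/n$.

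Each call reveals one table, and the law of the labels and signs does not depend on the instance. By the claim, every transcript of fewer than $2^D$ calls has the same probability under both initial types, even for an adaptive algorithm. Such an algorithm cannot have accuracy $1/n$ in both cases. $\square$

### 5.6 Proof of Theorem 3.3

We use multilevel Picard estimators in the spirit of E, Hutzenthaler, Jentzen and Kruse (2021), on a geometric partition of time.

Replace $g$ by its Moreau envelope with parameter $\varepsilon/R^2$. This changes the value by at most $\varepsilon$. Use (4.2) on $\mathbb R^n$ and on the original probability space, with $h$ of order $c\varepsilon^2/R^4$. Lemma 5.2 and the Lipschitz and semiconcavity estimates of Lemma 5.1 do not use boundedness of $g$.

The functions $V_k=V_k^0$ are now convex, and $|DV_k|\le R$. Their gradients are Lipschitz with constant

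$$
\kappa_k=\min\{C/(1-t_k),\,R^2/\varepsilon\}.
$$

Starting from any step, we can therefore divide the remaining steps into $O(\log(R/\varepsilon))$ blocks $[k_0,k_1)$ with

$$
\Lambda\kappa_{k_1}(t_{k_1}-t_{k_0})\le1/70.
$$

Say that step $k$ has *parameters $(\alpha,\beta)$* if, for every history, state $y$ and integer $l\ge0$, there is an estimator $P_k^l(y)$ of $DV_k(y)$ with root mean square error at most $\alpha2^{-l}$, using at most $\beta1000^l$ calls. Step $N$ has parameters $(R,1)$. We show that parameters $(\alpha,\beta)$ at $k_1$, with $\alpha\ge R$ and $\beta\ge1$, give parameters $(14\alpha,8\beta)$ at $k_0$.

Along the optimal trajectory from $(k_0,y)$, the gradient $DV_k(y_k)$ is a martingale. So, with $Z=DV_{k_1}(y_{k_1})$,

$$
y_{k_1}=y+h\sum_{k_0\le k<k_1}DH_k(\mathbf E_kZ),\qquad DV_{k_0}(y)=\mathbf E_{k_0}Z.
$$

Here $DH_k$ is $\Lambda$-Lipschitz. Define estimators $Z^l$ of $Z$ and $Q_k^l$ of $\mathbf E_kZ$ recursively by

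$$
Z^l=P^l_{k_1}\Big(y+(t_{k_1}-t_{k_0})\sum_{j=0}^{l-1}\operatorname{Av}_{16^{l-j}}\big[DH_k(Q_k^j)-DH_k(Q_k^{j-1})\big]\Big),
$$

$$
Q_k^l=\sum_{j=0}^l\operatorname{Av}_{16^{l-j}}\big[Z^j-Z^{j-1}\big].
$$

Terms with superscript $-1$ are omitted, and $\operatorname{Av}_s$ is an average of $s$ independent copies. In the first formula, each copy uses a uniform $k\in[k_0,k_1)$ on the given path. In the second, each copy uses a fresh continuation from step $k$.

Let $z_l$ and $q_l$ be the worst-case conditional root mean square errors. Set $z_{-1}=R$ and $q_{-1}=2R$. Since the expectations telescope,

$$
q_l\le z_l+\sum_{j=0}^l4^{j-l}(z_j+z_{j-1}),
$$

$$
z_l\le\alpha2^{-l}+\frac1{70}\Big(q_{l-1}+\sum_{j=0}^{l-1}4^{j-l}(q_j+q_{j-1})\Big).
$$

Induction gives $z_l\le2\alpha2^{-l}$ and $q_l\le14\alpha2^{-l}$. The numbers of calls satisfy

$$
c_l^Q\le\sum_{j=0}^l16^{l-j}(1+c_j^Z+c^Z_{j-1}),\qquad
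c_l^Z\le\beta1000^l+\sum_{j=0}^{l-1}16^{l-j}(c_j^Q+c^Q_{j-1}).
$$

Hence $c_l^Z\le2\beta1000^l$ and $c_l^Q\le8\beta1000^l$. Taking $P_{k_0}^l=Q_{k_0}^l$ proves the step.

It follows that every $DV_k(0)$ can be estimated with root mean square error $\varepsilon^2/R$ using $(R/\varepsilon)^C$ calls. We project these estimates onto the ball of radius $R$.

Finally, let $z$ be the optimal next state from the origin, so $|z|\le CRh$. With $p=DV_k(0)=D\mathbf E_kV_{k+1}(z)$, we have

$$
V_k(0)=hH_k(p)+\mathbf E_kV_{k+1}(z)-p\cdot z.
$$

Summing gives a discrete form of (2.2):

$$
\mathbf EV_0(0)=\mathbf Eg(0)+h\sum_k\mathbf EH_k(DV_k(0))+O(hR^4/\varepsilon).
$$

Ordinary Monte Carlo over the path and the index $k$ completes the proof. $\square$

### 5.7 Proof of Corollary 3.1

Let $\rho(y)$ be the distance from $y$ to $\Gamma$ in the norm $|u|_G^2=u^\top Gu$. Take $K=CR^6/\varepsilon^2$, $b=0$, $B=I$ and $L=|u|_G^2-X^\top u$. Take $g=\min(K,K^2\rho)$, or $g=K^2\rho$ if $\Gamma$ is convex. Clearly $v\le-J\le CR^2$.

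Let $u$ be near-optimal for $v$. Then $\mathbf E[\int|u|^2+g(y(1))]\le CR^2$. Define

$$
\theta=(1-1/K)\wedge\inf\{t:\rho(y(t))^2\ge K(1-t)\},\qquad\rho_\theta=\rho(y(\theta)).
$$

By continuity, $\rho_\theta^2\le K(1-\theta)$, so $\rho_\theta/(1-\theta)\le K$. For $x\ge0$, it follows that

$$
\frac{(\rho_\theta-x)_+^2}{1-\theta}+K^2x\ge\frac{\rho_\theta^2}{1-\theta}.
$$

Taking $x=\rho(y(1))$ gives, for either choice of $g$,

$$
\int_\theta^1|u|_G^2+g(y(1))\ge\frac{\rho_\theta^2}{1-\theta}.\tag{5.12}
$$

After time $\theta$, replace $u$ by straight motion to a nearest point of $\Gamma$. By (5.12), this does not increase the sum of the quadratic and terminal costs.

Also by (5.12), $\mathbf P(\theta<1-1/K)\le CR^2/K$, so $\mathbf E(1-\theta)\le CR^2/K$. By the Cauchy–Schwarz inequality, the term containing $X$ changes in expectation by at most $CR^3/\sqrt K\le\varepsilon$. Thus $|v+J|\le\varepsilon$.

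The bounds on $g$ are polynomial in $R/\varepsilon$, so Theorems 3.1 and 3.3 give the result. $\square$

## 6. Discussion and future development

Under (A1)–(A3), conditional simulation alone determines the value at quasi-polynomial cost in each fixed state dimension. The dimension and memory of the underlying process play no role. Convexity matters for the dependence on $n$: Theorems 3.2 and 3.3 give an exponential separation for the same Hamiltonian.

Several questions remain. We do not know whether polynomially many calls suffice in Theorem 3.1 for fixed $n$. There is also a gap between the powers $n$ and $n^{1/3}$ in the upper and lower bounds.

The proof compares the covariance of the artificial noise with $-D^2_{pp}H$ from both sides, and this comparison fails under hard bounds on the control. Finally, the algorithm of Section 4 manipulates whole functions of the state, and we make no claim about its practical efficiency.

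## References

Bender, C., Dokuchaev, N. (2016). A first-order BSPDE for swing option pricing. *Mathematical Finance* 26. arXiv:1305.3988.

Bender, C., Dokuchaev, N. (2017). A first-order BSPDE for swing option pricing: classical solutions. *Mathematical Finance* 27. arXiv:1402.6444.

Cardaliaguet, P., Souganidis, P. (2020). On first order mean field game systems with a common noise. arXiv:2009.12134.

Cetin, S., Chen, Y., Goldberg, D. A. (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chaintron, L.-P., Daudin, S. (2025). Optimal rate of convergence in the vanishing viscosity for uniformly convex Hamilton–Jacobi equations. Preprint.

Chen, Y., Goldberg, D. A. (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Cirant, M., Goffi, A. (2025). Convergence rates for the vanishing viscosity approximation of Hamilton–Jacobi equations: the convex case. Preprint.

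Dokuchaev, N. (2016). First Order BSPDEs in higher dimension for optimal control problems. arXiv:1603.06825 (revised 2018).

E, W., Hutzenthaler, M., Jentzen, A., Kruse, T. (2021). Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differential Equations and Applications* 2.

Kearns, M., Mansour, Y., Ng, A. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Kolodko, A., Schoenmakers, J. (2006). Iterative construction of the optimal Bermudan stopping time. *Finance and Stochastics* 10.

Puterman, M., Brumelle, S. (1979). On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research* 4.

Şen, B., Hu, Y., Kuhn, D. (2026). Multistage conditional compositional optimization. arXiv:2604.14075.

Shapiro, A., Nemirovski, A. (2005). On complexity of stochastic programming problems. In *Continuous Optimization*, Springer.

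Tevzadze, R. (2008). Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications* 118.

Zhang, J., Jaillet, P. (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
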